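\documentclass{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\newcommand{\mJ}{{\mathcal J}}
\newcommand{\mS}{{\mathcal S}}
\newcommand{\mE}{{\mathcal E}}
\newcommand{\mO}{{\mathcal O}}
\newcommand{\mG}{{\mathcal G}}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\bZ}{{\mathbb Z}}
\newcommand{\bP}{{\mathbb P}}
\newcommand{\bE}{{\mathbb E}}
\newcommand{\coS}{\langle{\mathcal S}\rangle}

\begin{document}

\title{Stability and Instability of BackPressure-($\alpha$,$g$)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study multihop switched queueing networks with fixed routing. Walton proved that the MaxWeight-$(\alpha,g)$ policy is throughput optimal in single-hop networks, and proposed its BackPressure analogue for further study. We take this analogue to be the policy whose mean schedule solves
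\begin{align*}
&\text{maximize} &&\sum_{j\in\mJ} g_j(s_j)\big(Q_j^\alpha-Q_{d(j)}^\alpha\big)_+\\
&\text{over} && s\in\coS,
\end{align*}
where $d(j)$ is the queue after $j$ and the utilities $g_j$ are strictly increasing, concave and differentiable. We show that the single-hop theorem does not extend to this policy, and we find a sharp limit on how much of it survives.

Suppose the network consists of disjoint routes of at most $H\ge2$ queues, coupled by any monotone set of schedules, and that marginal utilities at equal or consecutive queues differ by a factor of at most $\kappa$. For $\alpha\geq1$ the policy is throughput optimal if
\[
\kappa<\frac{1+\sin(\pi/2H)}{1-\sin(\pi/2H)},
\]
and every $\kappa$ above this constant admits a counterexample, even with linear utilities. For $\alpha<1$ every $\kappa>1$ admits one. If routes may merge and all queues share one utility, then the policy is throughput optimal on all two-hop networks only when that utility is affine. For $\alpha=1$ and $g=\log$ we construct two-hop networks that are unstable at arbitrarily light load.
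\end{abstract}

\section{Introduction}\label{sec1}
In a switched network only certain sets of queues can be served together. A scheduling policy is throughput optimal if it is stable whenever the load lies in the interior of the set of achievable service rates. The MaxWeight policy of Tassiulas and Ephremides \cite{TaEp92} has this property in single-hop networks, and it keeps the property under two well-known changes. Service rates may be passed through concave utilities. Alternatively, jobs may visit several queues, provided queue sizes are replaced by differences of queue sizes. This article asks whether both changes can be made at once. We first describe each of them informally.

\subsubsection*{MaxWeight-$(\alpha,g)$}
Let $\coS$ be the convex hull of the set of schedules. Given queue sizes $Q$, the MaxWeight-$(\alpha,g)$ policy draws a schedule whose mean maximizes $\sum_j g_j(s_j)Q_j^\alpha$ over $\coS$. The family includes the $\alpha$-fair and proportionally fair rules of bandwidth sharing. Walton \cite{Wa13} proved that it is throughput optimal in single-hop networks, for all $\alpha>0$ and all strictly increasing, strictly concave, differentiable $g_j$. His proof replaces each $g_j$ by a tangent line and absorbs the slope of that line into the Lyapunov function.

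\subsubsection*{BackPressure}
Now suppose that a job served at queue $j$ moves to queue $d(j)$. The BackPressure policy maximizes $\sum_j s_jw_j$, where $w_j=Q_j^\alpha-Q_{d(j)}^\alpha$ is the \emph{pressure} at $j$; see \cite{TaEp92} for $\alpha=1$ and Shah and Wischik \cite{ShWi12} for general $\alpha$. This is the schedule that decreases $\sum_jQ_j^{1+\alpha}$ fastest to first order, and the policy is again throughput optimal.

\subsubsection*{BackPressure-$(\alpha,g)$}
The conclusion of \cite{Wa13} lists the BackPressure analogue of MaxWeight-$(\alpha,g)$ among its open directions, without fixing a definition. We use the pressures of Shah and Wischik, and so maximize $\sum_j g_j(s_j)w_j$, the sum being over queues of positive pressure. Linear utilities $g_j(s)=c_js$ are already of interest. They describe BackPressure with link priorities, or with each link's rate misjudged by a factor $c_j$.

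The tangent line argument now meets an obstacle. Each queue appears in its own pressure and in those of its predecessors, and the corresponding slopes need not agree. No weighting of the queues absorbs them all.

\subsubsection*{Contribution}
We show that unequal slopes can cause instability, and we determine how unequal they may be. There are three results, all for i.i.d.\ arrivals and monotone schedule sets.

Theorem \ref{ThmSharp} concerns disjoint routes of at most $H$ queues. For $\alpha\ge1$, no throughput is lost while neighbouring slopes differ by at most a fixed factor below $(1+\sin\frac{\pi}{2H})/(1-\sin\frac{\pi}{2H})$, and this constant cannot be raised. It equals $3+2\sqrt2$ for two hops and $3$ for three hops, and it is $1+\pi/H+O(H^{-2})$ for long routes. For $\alpha<1$ the corresponding constant is $1$.

When routes merge, consecutive queues carry different loads, so a single nonlinear utility produces unequal slopes. Theorem \ref{ThmCommon} shows that, for every $\alpha$, every non-affine utility fails on some two-hop network. Theorem \ref{ThmLight} shows that the proportionally fair choice, $\alpha=1$ and $g=\log$, guarantees no positive fraction of the capacity region over two-hop networks.

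The schedule sets in our counterexamples are built for the purpose. In each example the queues grow linearly, with positive probability, from a suitable initial state.

\section{Related work}\label{sec2}
Throughput optimal generalizations of BackPressure are given by Dai and Lin \cite{DaLi05} and Meyn \cite{Me09}. In these, as in \cite{ShWi12}, the policy descends a function of the queue sizes. Link weights destroy that structure, and treating them as an error in the usual drift bound gives stability only on a shrunken region. We know of no earlier stability threshold for link-weighted BackPressure, and of no earlier stability analysis of BackPressure-$(\alpha,g)$ with nonlinear $g$.

The closest work treats multihop networks with queue sizes, rather than pressures, as weights. With logarithmic utilities this is the Proportional Scheduler. Its fluid model is stable by Walton \cite{Wa14}, and it is throughput optimal by Bramson, D'Auria and Walton \cite{BDW17}. Thus the policy of Theorem \ref{ThmLight} combines two policies, each of which is throughput optimal in multihop networks. With linear utilities and queue-size weights, Andrews and Zhang \cite{AnZh03} found an unstable fluid variant, and Bramson, D'Auria and Walton \cite{BDW21} proved transience. From the last paper we borrow the use of many lightly loaded queues feeding one heavily loaded queue. Instability through growing cycles goes back to examples such as that of Rybko and Stolyar \cite{RySt92}.

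Our Lyapunov function is the optimal value of the policy's objective, measured from the load vector. For logarithmic utilities and queue-size weights it is the function used by Massouli\'e \cite{Ma07}. For linear utilities it is the gap function of best response dynamics, and our definiteness condition parallels the one defining the stable games of Hofbauer and Sandholm \cite{HoSa09}. Our unstable paths are relatives of Shapley's cycles \cite{Sh64}. The sharp constant comes from a discrete Wirtinger inequality of the kind proved by Fan, Taussky and Todd \cite{FTT55}. We pass between fluid and stochastic models by the standard method of \cite{RySt92,Da95,Br08}.

\section{Structure}\label{sec3}
Section \ref{sec4} describes the network. Section \ref{sec5} defines the policy and states the three theorems. Section \ref{sec6} introduces the fluid model and a quadratic form that governs it. Section \ref{sec7} proves that the fluid model drains under our stability hypotheses. Section \ref{sec8} contains the two constructions, which are the main work of the paper. Section \ref{sec9} transfers these facts to the Markov chain and proves the theorems. The fluid limit and two lemmas are proved in the appendices.

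\section{Queueing Network Notation}\label{sec4}
Time is discrete and $\mJ$ is a finite set of queues. A job served at $j$ joins queue $d(j)$, or leaves if $d(j)=\partial$. Routing has no cycles, and the \emph{depth} of the network is the number of queues on its longest path. Define the matrix $R$ by
\[
(Rx)_j=x_j-\sum_{i:\,d(i)=j}x_i .
\]
It is invertible: $(R^{-1}x)_j$ is the sum of $x$ over $j$ and all queues upstream of $j$. We write $|\cdot|$ for the $L_1$-norm.

The external arrival vectors $a(t)\in\bZ_+^\mJ$ are i.i.d., with mean $\bar a$ and finite variance. The \emph{load} is $\lambda=R^{-1}\bar a$, and we assume that all its components are positive.

The set of schedules $\mS\subset\bZ_+^\mJ$ is finite and contains the unit vectors. It is \emph{monotone}: a vector of $\bZ_+^\mJ$ dominated by a schedule is a schedule. We write $\sigma_{\max}$ for the largest entry of any schedule, $\mS\wedge Q$ for the set of schedules $\sigma\le Q$, and $\langle\cdot\rangle$ for the convex hull. Queue sizes evolve by
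\[
Q(t+1)=Q(t)+a(t+1)-R\sigma(t+1),\qquad \sigma(t+1)\in\mS\wedge Q(t).
\]

A \emph{tandem network} is a disjoint union of lines of queues, called routes, with external arrivals only at the first queue of each route. Different routes still interact through $\mS$.

\section{BackPressure-($\alpha$,$g$)}\label{sec5}
A \emph{utility} is a strictly increasing, concave, differentiable function on $(0,\infty)$. Its value at $0$ is its limit there, which may be $-\infty$. Fix $\alpha>0$ and utilities $g=(g_j:j\in\mJ)$. The pressures at $q\in\bR_+^\mJ$ are
\[
w_j(q)=q_j^\alpha-q_{d(j)}^\alpha,\qquad q_\partial=0 .
\]
Thus $w(q)=R^\top q^\alpha$. In state $Q=Q(t)$, the BackPressure-$(\alpha,g)$ policy finds a solution $\bar\sigma(t+1)$ of
\begin{align*}
&\text{maximize} &&\sum_{j:\,w_j(Q)>0} g_j(s_j)w_j(Q)\\
&\text{over} && s\in\langle\mS\wedge Q\rangle\ \text{ with } s_j=0 \text{ whenever } w_j(Q)\le0 .
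\end{align*}
It then draws $\sigma(t+1)\in\mS\wedge Q$ with mean $\bar\sigma(t+1)$. The choice of solution and the law of the draw may be any functions of $Q$, so $Q(\cdot)$ is a Markov chain. In a single-hop network this is MaxWeight-$(\alpha,g)$.

A queue is served only if it is longer than its successor. Hence a tandem network never leaves the set $\{Q: Q_{d(j)}\le Q_j+2\sigma_{\max}\text{ for all }j\}$, which contains the empty state. We take this set as the state space of a tandem network. For other networks the state space is $\bZ_+^\mJ$.

The chain is \emph{positive recurrent} if some finite set has finite mean return time from every state. The policy is \emph{throughput optimal} on a network if the chain is positive recurrent whenever $\lambda$ is in the interior of $\coS$. The chain is \emph{divergent} if, from some state,
\[
\bP\Big(\liminf_{t\to\infty}|Q(t)|/t>0\Big)>0 .
\]
A divergent chain is not positive recurrent.

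We say that $g$ has \emph{spread at most} $\kappa$ if $g_i'(x)\le\kappa\, g_j'(y)$ for all $x,y>0$ and all queues $i,j$ that are equal or consecutive, in either order. Put
\[
\kappa^*(\alpha,H)=
\begin{cases}
\dfrac{1+\sin(\pi/2H)}{1-\sin(\pi/2H)}, & \text{if }\alpha\ge1,\\[2mm]
1, & \text{if }\alpha<1.
\end{cases}
\]

\begin{theorem}\label{ThmSharp}
Let $\alpha>0$, $H\ge2$ and $\kappa\ge1$.
\begin{enumerate}
\item[(i)] If $\kappa<\kappa^*(\alpha,H)$ or $\kappa=1$, then BackPressure-$(\alpha,g)$ is throughput optimal on every tandem network of depth at most $H$, for all $g$ of spread at most $\kappa$.
\item[(ii)] If $\kappa>\kappa^*(\alpha,H)$, then there are a tandem network of depth $H$ and utilities of spread at most $\kappa$ such that $\lambda$ is in the interior of $\coS$ and the chain is divergent. The schedules have entries in $\{0,1\}$, the arrivals are Bernoulli, and the utilities can be taken all linear or all strictly concave.
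\end{enumerate}
\end{theorem}

\begin{theorem}\label{ThmCommon}
Let $\alpha>0$, and let every queue use the same utility $g$. If $g$ is affine, then BackPressure-$(\alpha,g)$ is throughput optimal on every network. Otherwise there is a network of depth two such that $\lambda$ is in the interior of $\coS$ and the chain is divergent.
\end{theorem}

\begin{theorem}\label{ThmLight}
For every $\rho\in(0,1)$ there is a network of depth two such that $\lambda/\rho\in\coS$ and the chain is divergent under BackPressure-$(1,\log)$.
\end{theorem}

\begin{remark}
The affine case of Theorem \ref{ThmCommon} and the case $\kappa=1$ of Theorem \ref{ThmSharp} are the classical BackPressure argument, included for completeness. We do not decide the boundary case $\kappa=\kappa^*(\alpha,H)$ for $\alpha\ge1$. Merging is needed in Theorem \ref{ThmCommon}: by Proposition \ref{PropStab}(a) and Lemma \ref{LemTransfer}, any common utility is throughput optimal on tandem networks.
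\end{remark}

\section{Fluid model}\label{sec6}
For $q\in\bR_+^\mJ$, let $\Sigma(q)$ be the set of maximizers of
\[
\sum_{j:\,w_j(q)>0}g_j(s_j)w_j(q)\quad\text{over } s\in\coS
\]
that satisfy $s_j=0$ whenever $w_j(q)<0$. This set is nonempty, closed and convex. A \emph{fluid solution} is a Lipschitz path $q(t)\in\bR_+^\mJ$ with
\begin{equation}\label{fluid}
\dot q=-R(s-\lambda),\qquad s(t)\in\Sigma(q(t)),
\end{equation}
for almost every $t$. All statements about derivatives are meant almost everywhere. A solution is \emph{ordered} if $q_{d(j)}(t)\le q_j(t)$ for all $j$ and $t$.

The chain satisfies
\[
Q(t)=Q(0)-R\sum_{\tau=1}^t(\bar\sigma(\tau)-\lambda)+Z(t),
\]
where $Z$ is a martingale whose increments have bounded variance. By Doob's inequality there is a constant $C$ such that, from every initial state,
\begin{equation}\label{doob}
\bP\Big(\max_{t\le\theta T}|Z(t)|>\epsilon\theta\Big)\le \frac{CT}{\epsilon^2\theta}.
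\end{equation}

\begin{proposition}[Fluid Limit]\label{PropLimit}
Fix $T>0$. Each of the following sequences has a subsequence that converges uniformly on $[0,T]$ to a fluid solution.
\begin{enumerate}
\item[(a)] The paths $Q^n(\lfloor\theta_nt\rfloor)/\theta_n$, where $\theta_n\to\infty$ and the $Q^n$ are sample paths with $Q^n(0)/\theta_n$ bounded and $\max_{t\le\theta_nT}|Z^n(t)|/\theta_n\to0$.
\item[(b)] Any sequence of fluid solutions with bounded initial states.
\end{enumerate}
In a tandem network the limits in (a) are ordered.
\end{proposition}

The proof is in Appendix \ref{AppLimit}. Both halves of Theorem \ref{ThmSharp} rest on the sign of one quadratic form in $u\in\bR^\mJ$. For a vector of slopes $c$, let $cu=(c_ju_j:j\in\mJ)$ and define
\begin{equation}\label{form}
\mE_{c,q}(u)=\sum_{j\in\mJ}q_j^{\alpha-1}\,(Ru)_j\,(R(cu))_j ,
\end{equation}
with $0^0=1$.

We shall twice use the following chain rule. Let $F$ be a finite convex function and $p(t)$ a Lipschitz path. Then, for almost every $t$,
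\begin{equation}\label{chain}
\frac{d}{dt}F(p(t))=v\cdot\dot p(t)\quad\text{for every subgradient $v$ of $F$ at $p(t)$.}
\end{equation}
Indeed, $\tau\mapsto F(p(\tau))-v\cdot p(\tau)$ has a minimum at $\tau=t$.

\section{Proof of Fluid Stability}\label{sec7}
On a route with queues $1,2,\dots$, the first $k$ terms of \eqref{form}, without the factors $q_j^{\alpha-1}$, add up to
\[
E_k(u)=\sum_{j=1}^k(u_j-u_{j-1})(c_ju_j-c_{j-1}u_{j-1}),\qquad u_0=c_0=0 .
\]
The next lemma is proved in Appendix \ref{AppLemmas}.

\begin{lemma}\label{LemForm}
Let $H\ge2$, $\kappa\ge1$ and $\beta=1-\frac{\kappa+1}{2\sqrt\kappa}\cos\frac{\pi}{2H}$. Then $\beta$ has the same sign as $\kappa^*(1,H)-\kappa$.
\begin{enumerate}
\item[(a)] If $\beta>0$ and consecutive terms of $c_1,\dots,c_k>0$ have ratios in $[1/\kappa,\kappa]$, where $k\le H$, then $E_k(u)\ge\beta\sum_{j\le k}c_ju_j^2$.
\item[(b)] If $\beta<0$ and $c_1,\dots,c_H$ alternate between $1$ and $\kappa$, then $E_H(u)<0$ for some $u$.
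\end{enumerate}
\end{lemma}

\begin{proposition}[Fluid Stability]\label{PropStab}
Let $\lambda$ be in the interior of $\coS$, and assume one of the following.
\begin{enumerate}
\item[(a)] All queues use the same affine utility; or the network is tandem and the function $g_j'$ is the same along each route.
\item[(b)] The network is tandem of depth at most $H$, $\alpha\ge1$, and $g$ has spread at most $\kappa<\kappa^*(\alpha,H)$.
\end{enumerate}
Then there is a $T$ such that every fluid solution with $|q(0)|=1$, assumed ordered in case (b), has $q(t)=0$ for $t\ge T$.
\end{proposition}

\begin{proof}
(a) Here the tangent line argument of \cite{BoMa01,Wa13} applies. Take $\epsilon\in(0,1)$ with $(1+\epsilon)\lambda\in\coS$, and put $c_j=g_j'((1+\epsilon)\lambda_j)$. The load is constant along a tandem route, so in either case $c_j=c_{d(j)}$ whenever $d(j)\ne\partial$. Hence $L=\sum_jc_jq_j^{1+\alpha}/(1+\alpha)$ satisfies
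\[
\dot L=-\sum_jc_jw_j(s_j-\lambda_j).
\]
Concavity and the optimality of $s$ give $\sum_{w_j>0}c_jw_j(s_j-(1+\epsilon)\lambda_j)\ge0$. Also $s_j=0$ when $w_j<0$. Therefore $\dot L\le-\epsilon\sum_jc_j\lambda_j|w_j|$. Since $R$ is invertible, $|w(q)|$ is comparable to $|q|^\alpha$. So $L^{1/(1+\alpha)}$ decreases at a rate bounded away from zero while it is positive.

(b) Below, $\epsilon_1,\epsilon_2,\dots$ and $C$ are positive constants. The slopes of each $g_j$ are bounded above and away from zero, so $g_j(0)$ is finite. Define
\[
\Phi(w)=\max_{s\in\coS}\sum_{j\in\mJ}w_j\big(g_j(s_j)-g_j(\lambda_j)\big),\qquad V(t)=\Phi(w(q(t))).
\]
The function $\Phi$ is convex on $\bR^\mJ$. Testing with $s=\lambda+\delta\sgn(w)$, for a fixed small $\delta$, shows that $\Phi(w)$ is comparable to $|w|$. Thus $V$ is comparable to $|q|^\alpha$.

Every $s\in\Sigma(q)$ attains the maximum in $\Phi(w(q))$, because it maximizes the terms with $w_j>0$ and the terms with $w_j<0$ separately. Put $u=s(t)-\lambda$. By the mean value theorem $g_j(s_j)-g_j(\lambda_j)=c_ju_j$, where $c_j=c_j(t)$ is a value of $g_j'$. So $cu$ is a subgradient of $\Phi$ at $w(q(t))$. As $\alpha\geq1$, the path $w(q(t))$ is locally Lipschitz, with derivative $-\alpha R^\top\diag(q^{\alpha-1})Ru$. By \eqref{chain},
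\begin{equation}\label{drift}
\dot V=-\alpha\,\mE_{c,q}(u).
\end{equation}

Consider a route with queues $1,\dots,h$. The solution is ordered, so the numbers $\omega_j=q_j^{\alpha-1}$ are nonincreasing in $j$. Put $\omega_{h+1}=0$. By summation by parts and Lemma \ref{LemForm}(a), the route contributes
\[
\sum_{k=1}^h(\omega_k-\omega_{k+1})E_k(u)\ge\beta\sum_{j=1}^h\omega_jc_ju_j^2
\]
to $\mE_{c,q}(u)$. Hence $\dot V\le-\epsilon_1\sum_jq_j^{\alpha-1}u_j^2$. On the other hand, $0\le w_j\le q_j^\alpha$, so the Cauchy--Schwarz inequality gives
\[
V^2=\Big(\sum_jw_jc_ju_j\Big)^2\le C\,|q|^{\alpha+1}\sum_jq_j^{\alpha-1}u_j^2 .
\]
It follows that $\dot V\le-\epsilon_2V^{1-1/\alpha}$ while $V>0$. So $V^{1/\alpha}$ decreases at rate at least $\epsilon_2/\alpha$ while it is positive.
\end{proof}

\section{Proof of Fluid Instability}\label{sec8}
A single growing fluid path need not survive the noise in the chain, so we prove a more robust property. We say that the fluid model \emph{escapes} if there are relatively open cones $\mO,\mG\subset\bR_+^\mJ\setminus\{0\}$, a time $T$, and continuous functions $m$ and $\Delta\ge0$, both positively homogeneous of degree one, such that:
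\begin{enumerate}
\item[(E1)] $m>0$ on $\overline\mO\setminus\{0\}$, and $\Delta$ vanishes at some point of $\mO$.
\item[(E2)] $\Delta$ is nonincreasing along every fluid solution while it is in $\mG$.
\item[(E3)] Every fluid solution on $[0,T]$ with $q(0)\in\overline\mO$, $m(q(0))=1$ and $\Delta(q(0))=0$ has a time $t\le T$ such that
\[
q([0,t])\subset\mG,\qquad q(t)\in\mO,\qquad m(q(t))>1 .
\]
\end{enumerate}
Here $m$ measures the size of the state, and $\Delta$ measures its distance from a set of states on which the dynamics are simple. Lemma \ref{LemTransfer} will show that escape implies divergence.

\subsubsection*{Instability from a negative direction}
Identity \eqref{drift} suggests that any negative direction of $\mE$ can be exploited. This is true if we may take several copies of the network.

\begin{proposition}[Fluid Instability]\label{PropNeg}
Fix the routing, the exponent $\alpha>0$, the utilities and a rational vector $\bar a$. Let $c_j=g_j'(\lambda_j)$, and let $M>\max_j\lambda_j$ be an integer. Suppose that $\mE_{c,q^0}(u)<0$ for some $u$ and some $q^0$ whose pressures are all positive. Then some finite disjoint union of copies of this network has a schedule set, with entries at most $M$, such that the load is in the interior of $\coS$ and the fluid model escapes.
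\end{proposition}

We shall make the network imitate a planar oscillator with nine modes. Mode $k$ has a velocity $v^k\in\bR^2$ and a growth rate $\eta_k$:
\[
(v^0,\eta_0)=(0,-1),\qquad
(v^k,\eta_k)=\begin{cases}((\pm2,\pm1),\,1), & k=1,\dots,4,\\ ((\pm3,\pm6),\,30), & k=5,\dots,8.\end{cases}
\]
Only mode $0$ will drain the network. Modes $1$ to $4$ amplify a small oscillation, and modes $5$ to $8$ damp a large one. The oscillation therefore persists, and it keeps mode $0$ unattractive to the policy.

Let $P\subset\bR^3$ be the convex hull of the nine pairs, and put
\begin{gather*}
B=\begin{pmatrix}1&-3\\3&-1\end{pmatrix},\\
\Psi(p)=\max_k\,(v^k\cdot p-\eta_k)=\max\{1,\ 2|p_1|+|p_2|-1,\ 3|p_1|+6|p_2|-30\}.
\end{gather*}
A Lipschitz path $\xi:[0,1]\to\bR^2$ together with a function $\eta:[0,1]\to\bR$ is an \emph{$\epsilon$-response} if, almost everywhere,
\[
(\dot\xi,\eta)\in P\qquad\text{and}\qquad \dot\xi\cdot B\xi-\eta\ge\Psi(B\xi)-\epsilon .
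\]
The next lemma is proved in Appendix \ref{AppLemmas}.

\begin{lemma}\label{LemOsc}
There is an $\epsilon>0$ such that every $\epsilon$-response with $2\le\Psi(B\xi(0))\le60$ has $3<\Psi(B\xi(1))<59$, and has $\eta\ge1/2$ almost everywhere.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{PropNeg}]
Take $\epsilon$ from Lemma \ref{LemOsc}. We shall choose small positive rationals $\epsilon'$, $r$ and $\nu$, in that order.

\emph{Step 1: realizing $B$.} Put $D=\diag(c)$ and
\[
z=R^{-1}q^0,\qquad y^0=Dw(q^0),\qquad A=\alpha DR^\top\diag\big((q^0)^{\alpha-1}\big)R .
\]
The vectors $z$ and $y^0$ are positive, $x^\top Ax=\alpha\,\mE_{c,q^0}(x)$, and
\begin{equation}\label{taylor}
Dw(q^0-Rx)=y^0-Ax+O(|x|^2).
\end{equation}
The hypothesis survives scaling and small perturbations of $q^0$. So we may assume that $q^0$ is rational and $|6\,z\cdot y^0-1|\le\epsilon'$.

The form $x^\top Ax$ takes every real value, since it is negative at $u$ and $A$ has a positive diagonal. As a product of two positive definite matrices, $A$ has positive eigenvalues. It is therefore not symmetric.

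It follows that every real $2\times2$ matrix can be written as $\sum_{i=1}^3U_i^\top AU_i$ with $U_i\in\bR^{\mJ\times2}$. To see this, choose the two columns of $U_1$ so that $U_1^\top AU_1$ has the required skew part. The remainder is symmetric, say $\beta_2\zeta_2\zeta_2^\top+\beta_3\zeta_3\zeta_3^\top$. For $i=2,3$ take $U_i=x_i\zeta_i^\top$ with $x_i^\top Ax_i=\beta_i$.

Apply this to $-B/2$, and perturb the $U_i$ slightly to make them rational. Take six copies of the network, and let $U$ stack the blocks $U_1,U_2,U_3,-U_1,-U_2,-U_3$. From now on $\mJ,R,D,A,\lambda,q^0,z,y^0$ refer to the six-copy network. Then
\begin{equation}\label{realize}
U^\top y^0=0,\qquad \|U^\top AU+B\|\le\epsilon',\qquad |z\cdot y^0-1|\le\epsilon' .
\end{equation}
Since $B$ is invertible, \eqref{realize} shows for small $\epsilon'$ that $z$ and the two columns of $U$ are linearly independent.

\emph{Step 2: the schedules.} Define nine rational rate vectors
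\[
s^k=\lambda+\nu\,(Uv^k-r\eta_kz),\qquad k=0,\dots,8 .
\]
For small $\nu$ their entries lie in $(0,M)$. Let $N$ be a common denominator of these entries, and take $N$ copies of the six-copy network, with queues $(j,n)$. Let $\mS$ consist of the vectors $\sigma$ with entries in $\{0,\dots,M\}$ for which there is a $k$ with
\begin{equation}\label{sched}
\sum_{n=1}^N\sigma_{jn}\le Ns^k_j\quad\text{for all }j\in\mJ .
\end{equation}
Averaging over permutations of the copies shows that $s^k$, repeated in each copy, belongs to $\coS$. Since $s^0>\lambda>0$, the load is in the interior of $\coS$.

\emph{Step 3: coordinates.} Write $q_n$ and $s_n$ for the state and service rates of copy $n$, and $\bar q$ and $\bar s$ for their averages over $n$. Define linear coordinates $m\in\bR$, $\xi\in\bR^2$ and $e$ by
\[
\bar q=m\,q^0-rRU\xi+e ,
\]
where $e$ lies in a fixed complement of the span of $q^0$ and the columns of $RU$. Let $\mG$ be the set of states whose pressures are all positive, and put
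\[
\Delta=|e|+\sum_{n<n'}|q_n-q_{n'}|,\qquad
\mO=\{m>0,\ \Delta<m,\ 2<\Psi(B\xi/m)<60\}.
\]
On $\mO$ the norm of the state is at most a constant times $m$. For small $r$, the states with $m=1$, $\Delta=0$ and $\Psi(B\xi)\le60$ are close to $q^0$ in each copy, and so lie in $\mG$. Thus (E1) holds.

\emph{Step 4: proof of (E2).} Let $q\in\mG$, and write $s\in\Sigma(q)$ as a mixture of schedules. Each schedule used satisfies \eqref{sched} with equality for all $j$. Otherwise one of its entries could be raised by one, which would increase the objective. Hence $\bar s=\lambda+\nu(Uv-r\eta z)$ for some $(v,\eta)\in P$. In the rescaled time $\tau=\nu t/r$, equation \eqref{fluid} gives
\begin{equation}\label{reduced}
\frac{d\xi}{d\tau}=v,\qquad\frac{dm}{d\tau}=r^2\eta,\qquad\frac{de}{d\tau}=0 .
\end{equation}

Now fix two copies $n,n'$. Put $\chi_j=\sgn(q_{jn}-q_{jn'})\in\{-1,0,1\}$ and $\chi_\partial=0$. Then
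\[
\frac{d}{dt}|q_n-q_{n'}|=-\sum_j(\chi_j-\chi_{d(j)})(s_{jn}-s_{jn'}).
\]
If $\chi_j>\chi_{d(j)}$, then $w_j(q_n)>w_j(q_{n'})$. This forces $s_{jn}\ge s_{jn'}$, because exchanging these two coordinates preserves $\coS$ and would otherwise increase the objective. The case $\chi_j<\chi_{d(j)}$ is symmetric. So the derivative is at most zero, and (E2) holds.

\emph{Step 5: proof of (E3).} Let $T=r/\nu$, and start in $\overline\mO$ with $m=1$ and $\Delta=0$. While the solution is in $\mG$ we have $\Delta=0$, so all copies have state $\bar q$ and service rates $\bar s$. By \eqref{reduced}, for $\tau\le1$, we have $|m-1|\le30r^2$, and $|\xi|$ is bounded by an absolute constant. For small $r$ the solution therefore stays in $\mG$ up to time $T$. By \eqref{taylor},
\[
Dw(\bar q)=y^0-rAU\xi+O(r^2).
\]
Take any $(v',\eta')\in P$ and put $s'=\lambda+\nu(Uv'-r\eta'z)$. By differentiability of the utilities and \eqref{realize},
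\begin{align*}
\frac1{\nu r}\sum_jw_j(\bar q)\big(g_j(s'_j)-g_j(\lambda_j)\big)
&=\frac1r\,(Uv'-r\eta'z)\cdot Dw(\bar q)+o(1)\\
&=v'\cdot B\xi-\eta'+O(\epsilon')+O(r)+o(1).
\end{align*}
The constant in $O(\epsilon')$ is absolute. The constant in $O(r)$ does not depend on $r$ or $\nu$. The term $o(1)$ tends to zero uniformly as $\nu\to0$ with $r$ fixed. Choose $\epsilon'$, then $r$, then $\nu$, so that the total error is at most $\epsilon/2$.

The objective at $\bar s$ is at least its value at each $s^k$. So $(\xi,\eta)$, as a function of $\tau$, is an $\epsilon$-response. By Lemma \ref{LemOsc} and \eqref{reduced}, at time $T$ we have
\[
1+r^2/2\le m\le1+30r^2\qquad\text{and}\qquad3<\Psi(B\xi)<59 .
\]
For small $r$ this gives $2<\Psi(B\xi/m)<60$, so the state is in $\mO$.
\end{proof}

\subsubsection*{Instability at light load}
In the construction above, all service rates stay close to $\lambda$. For light load we need most queues to be nearly unserved at any moment. We arrange this with a pulse of pressure that travels around a ring.

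\begin{proposition}\label{PropLight}
Let $\alpha=1$ and $g_j=\log$ for all $j$. For every integer $n>400$ there is a network of depth two with $\frac{n}{400}\lambda\in\coS$ whose fluid model escapes.
\end{proposition}

\begin{proof}
\emph{Step 1: the network.} There are $n$ stars, indexed by $i\in\bZ/n\bZ$, and $|i-k|$ denotes cyclic distance. Each star has $K$ leaves that feed one root. Jobs arrive at each leaf at rate $200/n$ and leave after service at the root. For $k\in\bZ/n\bZ$ and a small rational $\nu>0$, put
\[
\ell_i^k=\begin{cases}1+\nu,& i=k,\\ 1,&1\le|i-k|\le2,\\ 1/n,&\text{otherwise},\end{cases}
\qquad
f_i^k=\begin{cases}1/n,& i=k,\\ 1,& i=k+1,\\ -2,&\text{otherwise}.\end{cases}
\]
Add one more index $*$, with $\ell_i^*=1/2$ and $f_i^*=200/n-1/2$. Mode $k$ offers rate $\ell_i^k$ to each leaf of star $i$, and rate
\[
(K+1)\ell_i^k-200/n+f_i^k
\]
to its root. These rates are positive for large $K$. Mode $*$ offers $1/2$ to each leaf and $K/2$ to each root, so it equals $\frac{n}{400}\lambda$.

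To obtain integer schedules, multiply all arrival and service rates by a common denominator, and let $\mS$ consist of the vectors of $\bZ_+^\mJ$ dominated by a mode. With logarithmic utilities this multiplication only speeds up the fluid model, so we ignore it.

If $s\in\Sigma(q)$, then $s$ is dominated by a mixture of the modes, with weights $\mu_k$, and equals that mixture at every queue of positive pressure. Along a fluid solution we choose $\mu$ measurably.

\emph{Step 2: the cones.} Let $\mG=\bR_+^\mJ\setminus\{0\}$. Let $\Delta$ be the sum over stars of
\[
(\text{longest leaf}-\text{shortest leaf})+(\text{root}-\text{longest leaf})_+ .
\]
Of two unequal leaves in a star, the longer is served at least as fast: either it has positive pressure, or the shorter has negative pressure. If a root is longer than all its leaves, then none of them is served. So neither term can increase, and (E2) holds.

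Let $b_i$ be the average leaf size in star $i$, and let $x_i$ be $b_i$ minus the size of the root. Put $m=x_0$. For a small $\delta>0$, let $\mO$ be given by
\[
0.6m<x_1<0.8m,\qquad |x_i|<\delta m\ \ (i\ne0,1),\qquad 50m<b_i<210m\ \ (\text{all } i).
\]
Then (E1) holds. It remains to check (E3), which we do with $T=5n$.

\emph{Step 3: the pressures.} Start in $\overline\mO$ with $m=1$ and $\Delta=0$. Then at all times the leaves of star $i$ have size $b_i$ and pressure $x_i\ge0$. No queue exceeds $1210$ before time $T$. Until the end of Step 4 we work before the first time that a root empties; Step 5 shows that this time does not intervene.

Let $s_i$ be the service rate of a leaf of star $i$. The roots receive their offered rates, so
\begin{equation}\label{reflect}
\dot x_i=\sum_k\mu_kf_i^k+(K+1)\Big(\sum_k\mu_k\ell_i^k-s_i\Big).
\end{equation}
The last term is nonnegative and vanishes when $x_i>0$. Thus $x_i$ is the reflection at zero of a path with velocity $\sum_k\mu_kf_i^k$.

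Given $\epsilon>0$, we claim that $\nu,\delta\le\epsilon$ and $K$ can be chosen so that, for $k\in\bZ/n\bZ$ and with the convention $x_*=0$,
\begin{equation}\label{greedy}
\sum_l\mu_lx_l\ge x_k-\epsilon\qquad\text{whenever } x_i\le2\delta\text{ for all } i\text{ with }|i-k|>2 .
\end{equation}
Subtract $\log K$ from the utility of each root, and divide the objective by $K$. For large $K$ every mixture offers each root a rate between $K/(2n)$ and $3K$. So the roots contribute $O(1/K)$, with a constant depending only on $n$. Since $\log y\le y-1$, the leaves contribute
\[
\sum_ix_i\log\Big(\sum_l\mu_l\ell_i^l\Big)\le\nu\sum_l\mu_lx_l .
\]
Under mode $k$ alone they would contribute at least $x_k\log(1+\nu)-2\delta n\log n$. By optimality,
\[
\sum_l\mu_lx_l\ge x_k\frac{\log(1+\nu)}{\nu}-\frac{2\delta n\log n+O(1/K)}{\nu}.
\]
Choosing $\nu$ small, and then $\delta$ small and $K$ large, proves \eqref{greedy}. From now on $o(1)$ refers to $\epsilon\to0$ with $n$ fixed.

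\emph{Step 4: one stage.} Stage $k$ starts from a state with
\[
x_k=h\in[1,4],\qquad x_{k+1}=yh,\quad y\in[0.6,0.8],\qquad x_i\le\delta\ \text{ otherwise}.
\]
It ends when $x_{k+2}$ first equals $0.7x_{k+1}$.

Consider first an ideal path. It starts with the other pressures at zero, uses mode $k$ until $x_{k+1}$ catches $x_k$, and then uses mode $k+1$. Catching up takes time $(1-y)h/(1-1/n)$; let $h'$ be the common level at that moment. The pressure $x_k$ reaches zero after a further time $h'/2$, and the stage ends after a further time $0.7h'/(1-0.7/n)$. As $n>400$, the ideal stage lasts between $0.9h$ and $1.11h$. The largest pressure grows at rate $1/n$ throughout.

Now follow the true path, and put $X=\max\{x_k,x_{k+1}\}$. Stop when the stage ends, or time $1.2h$ has passed, or $X$ falls to $1/2$, or some $x_i$ with $i\notin\{k,k+1,k+2\}$ reaches $2\delta$. Until then \eqref{greedy} applies to both $k$ and $k+1$, so
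\[
\sum_l\mu_l(X-x_l)\le\epsilon .
\]
Every $x_l$ with $l\ne k,k+1$ is at most $0.7X$. So the modes other than $k$ and $k+1$ have total weight at most $7\epsilon$. By \eqref{reflect}, each $x_i$ with $i\notin\{k,k+1,k+2\}$ falls to zero at rate at least $1$ and stays there.

In the strip $|x_{k+1}-x_k|\le\sqrt\epsilon$ both pressures are positive. There $x_{k+1}-x_k$ has velocity $1-1/n$ under mode $k$ and $2+1/n$ under mode $k+1$, so it increases at rate at least $1/2$. The strip is therefore crossed at most once, in time at most $4\sqrt\epsilon$. Before the crossing $\mu_k\ge1-7\epsilon-\sqrt\epsilon$, and after it $\mu_{k+1}\ge1-7\epsilon-\sqrt\epsilon$. Reflection at zero is Lipschitz in the uniform norm. Hence the true path is within $o(1)$ of the ideal path until it is stopped.

For small $\epsilon$ it follows that the path is stopped by the end of the stage, after a time $t_k\in[0.8h,1.2h]$. At that time
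\begin{equation}\label{stage}
x_{k+1}=h+t_k/n+o(1),\qquad x_{k+2}=0.7x_{k+1},
\end{equation}
and all other $x_i$ are exactly zero. This includes $x_k$, whose unreflected velocity has been $-2+o(1)$ for a time at least $0.7h'-o(1)$.

\emph{Step 5: one circuit.} Each stage multiplies $h$ by a factor between $1+0.8/n-o(1)$ and $1+1.2/n+o(1)$. We have $(1+0.8/n)^n>2$ and $e^{1.2}<4$. So stages $0,\dots,n-1$ can be run in succession. They finish at a time $t\le4.8n$, at which
\[
m\in(2,4),\qquad x_1=0.7m,\qquad x_i=0\ \ (i\ne0,1).
\]
Summing \eqref{stage} gives $t/n=m-1+o(1)$. Each leaf has therefore received $200(m-1)+o(1)$ units of fluid.

During stage $k$, a leaf of star $i$ is served at rate at most $1/n+o(1)$, unless $i\in\{k-2,\dots,k+3\}$. So its total service during the circuit is at most
\[
6\cdot4.8\,(1+\nu)+4.8+o(1)<40 .
\]
Hence $b_i\ge10$ throughout, while $x_i<5$, and no root empties. At the end of the circuit, since $m>2$,
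\[
50m<10+200(m-1)-o(1)\le b_i\le210+200(m-1)+o(1)<210m .
\]
The state is back in $\mO$ with $m>2$, which proves (E3).
\end{proof}

\section{Proof of Positive Recurrence and Divergence}\label{sec9}
\begin{lemma}\label{LemTransfer}
If the conclusion of Proposition \ref{PropStab} holds, then the chain is positive recurrent. If the fluid model escapes, then the chain is divergent, from every large enough state in a conic neighbourhood of the point in (E1).
\end{lemma}

\begin{proof}
For the first statement, take $T$ to be an integer and put $\theta=|Q(0)|$. By Proposition \ref{PropLimit}(a) and \eqref{doob}, $|Q(\theta T)|/\theta\to0$ in probability as $\theta\to\infty$, uniformly over initial states of norm $\theta$. These variables are bounded in $L_2$, because $|Q|$ increases only through arrivals. So $\bE|Q(\theta T)|\le\theta/2$ outside a finite set $F$ of initial states. Run the chain in blocks, each of length $T$ times the norm of the state at its start, until a block starts in $F$. The expected contribution of block $k\ge0$ to the total time is at most $2^{-k}T\theta$. So the mean time to hit $F$ is at most $2T|Q(0)|$. Since $\bE|Q(1)|<\infty$, return times from $F$ also have finite mean.

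Now suppose that the fluid model escapes. By (E1), the sets
\[
\mathcal K_\delta=\{q\in\overline\mO:\ m(q)=1,\ \Delta(q)\le\delta\}
\]
are compact. The conclusion of (E3) is an open condition on paths in the uniform norm. So there is a $\delta>0$ such that it holds, with $m(q(t))>1+\delta$, for every fluid solution started in $\mathcal K_\delta$. Otherwise, counterexamples with $\delta\to0$ would by Proposition \ref{PropLimit}(b) have a limit that violates (E3). For these solutions (E2) gives $\Delta(q(t))\le\delta<\delta m(q(t))$. Thus $q(t)$ lies in the open cone
\[
\mO_\delta=\mO\cap\{\Delta<\delta m\}.
\]

The same argument, using Proposition \ref{PropLimit}(a), gives an $\epsilon>0$ with the following property. Suppose that $Q(0)\in\mO_\delta$, that $\theta=m(Q(0))\ge1/\epsilon$, and that $\max_{t\le\theta T}|Z(t)|\le\epsilon\theta$. Then there is a time $t\le\theta T$ such that
\[
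Q(t)\in\mO_\delta,\qquad m(Q(t))>(1+\delta)\theta,\qquad \min_{\tau\le t}|Q(\tau)|\ge\epsilon\theta .
\]
Call the period up to the first such time a round, and restart at its end. By \eqref{doob} and the strong Markov property, some round fails with probability at most
\[
\sum_{k\ge0}\frac{CT}{\epsilon^2\theta(1+\delta)^k},
\]
which is less than one for large $\theta$. Suppose that no round fails, and let $\theta_k$ be the value of $m$ at the start of round $k$. That round ends by time $T\sum_{i\le k}\theta_i\le T\theta_k(1+\delta)/\delta$, and $|Q|\ge\epsilon\theta_k$ during it. So $\liminf|Q(t)|/t>0$. Finally, $\mO_\delta$ is a relatively open cone containing the point in (E1), so it contains arbitrarily large integer states near the ray through that point.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmSharp}]
Part (i) follows from Proposition \ref{PropStab} and Lemma \ref{LemTransfer}, using case (a) when $\kappa=1$ and case (b) otherwise.

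For (ii), take one route of $H$ queues with Bernoulli arrivals of mean $1/2$. Choose $\kappa'\in(\kappa^*(\alpha,H),\kappa)$, and let the $c_j$ alternate between $1$ and $\kappa'$. We find a strictly decreasing positive $q^0$ and a vector $u$ with $\mE_{c,q^0}(u)<0$.

If $\alpha\ge1$, take $u$ from Lemma \ref{LemForm}(b) and $q^0$ close to $(1,\dots,1)$. If $\alpha<1$, take $u_1=\dots=u_{H-1}=1$ and $u_H$ strictly between $1$ and $c_{H-1}/c_H$. The last term of \eqref{form} is then negative, and it tends to $-\infty$ as $q^0_H\to0$ with the other coordinates fixed.

Let $g_j(s)=c_js-\delta e^{-s}$, with $\delta=0$ or with $\delta>0$ small. The spread is at most $\kappa$, and the form remains negative at $u$ when $c_j$ is replaced by $g_j'(1/2)$. Apply Proposition \ref{PropNeg} with $M=1$, and then Lemma \ref{LemTransfer}. The initial states obtained can be taken to have positive pressures, so they lie in the tandem state space.
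\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmCommon}]
The affine case follows from Proposition \ref{PropStab}(a) and Lemma \ref{LemTransfer}. Otherwise there are rationals $0<x<y$ with $g'(x)>g'(y)$. Take one star with $K\ge y/x$ leaves, each with arrival rate $y/K$. The slopes at the root and at the leaves are
\[
c_0=g'(y)\qquad\text{and}\qquad c_1=g'(y/K)\ge g'(x)>c_0 .
\]
Let $q^0$ be $2$ at the leaves and $1$ at the root. Let $u$ be $1/K$ at the leaves and $(c_0+c_1)/(2c_0)$ at the root. Then
\[
\mE_{c,q^0}(u)=c_1\Big(\frac{2^{\alpha-1}}{K}-\frac{(c_1-c_0)^2}{4c_0c_1}\Big).
\]
The second fraction increases with $c_1$, so it is bounded away from zero as $K$ grows. The form is therefore negative for large $K$. Apply Proposition \ref{PropNeg} and Lemma \ref{LemTransfer}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmLight}]
Apply Proposition \ref{PropLight} with $n\ge400/\rho$, and then Lemma \ref{LemTransfer}. Any arrival law with the prescribed means and finite variance will do, for instance independent Poisson arrivals.
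\end{proof}

\begin{remark}
For $\alpha=1$ and $g_j(s)=c_js$, the same form decides the question for any fixed routing, except when it is singular and positive semidefinite. If $u\mapsto(Ru)\cdot R(cu)$ has a negative direction, Proposition \ref{PropNeg} gives a divergent union of copies. Suppose instead that it is positive definite. The derivation of \eqref{drift} used neither the tandem structure nor the ordering. Also $V=w\cdot cu$ is comparable to $|w|$, so $|u|$ is bounded away from zero while $q\ne0$. Hence the fluid model drains, and the policy is throughput optimal for every schedule set on any number of copies.
\end{remark}

\section{Conclusion}\label{sec10}
In a single-hop network the choice of concave utilities has no effect on throughput optimality. Under BackPressure it does. On tandem routes there is a sharp tolerance for unequal marginal utilities, which shrinks with route length and disappears when $\alpha<1$. Once routes can merge, the affine utilities are the only common utilities that work on every network.

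Several questions remain. One is the boundary case $\kappa=\kappa^*(\alpha,H)$ for $\alpha\geq1$. Another is the fraction of capacity that can be lost just above the threshold. Finally, it would be useful to know whether these instabilities occur under more familiar constraints, such as those of a network of input-queued switches.

\appendix
\section{Fluid Limit}\label{AppLimit}
\begin{proof}[Proof of Proposition \ref{PropLimit}]
In case (a), let $q^n$ be the scaled path and put $s^n(t)=\bar\sigma^n(\lfloor\theta_nt\rfloor+1)$. In case (b), let $q^n$ be the $n$th solution and $s^n$ its service rate. The $s^n$ are uniformly bounded. Along a subsequence, $q^n(0)$ converges and $s^n$ converges weakly in $L_2[0,T]$ to some $s$. Then $q^n$ converges uniformly to
\[
q(t)=q(0)-R\int_0^t(s(\tau)-\lambda)\,d\tau .
\]
In a tandem network, the definition of the state space makes the limit in (a) ordered.

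Fix $t$, outside a null set in case (b), and put $w^n=w(q^n(t))$ and $w=w(q(t))$. We claim that every limit point $\hat s$ of $s^n(t)$ lies in $\Sigma(q(t))$. If $w_j<0$, then $s^n_j(t)=0$ eventually, so $\hat s_j=0$.

Let $x\in\coS$ vanish outside $\{j:w_j>0\}$. Let $x^n$ be $|\mJ|^{-1}$ times the indicator vector of $\{j:w^n_j>0\}$. For $\epsilon\in(0,1)$ and large $n$, the vector $(1-\epsilon)x+\epsilon x^n$ is feasible in the optimization that $s^n(t)$ solves. In case (a) this holds because the queues with $w_j>0$ eventually exceed $\sigma_{\max}$, and those with $w_j^n>0$ are nonempty. Thus
\[
\sum_{j:\,w_j^n>0}w^n_jg_j(s^n_j(t))\ge\sum_{j:\,w^n_j>0}w^n_jg_j\big((1-\epsilon)x_j+\epsilon/|\mJ|\big).
\]
The utilities are bounded above on $[0,\sigma_{\max}]$ and continuous as maps into $[-\infty,\infty)$. So the terms with $w_j=0$ have nonpositive upper limit on the left and vanish on the right. Passing to the limit point and then letting $\epsilon\to0$ gives
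\[
\sum_{j:\,w_j>0}w_jg_j(\hat s_j)\ge\sum_{j:\,w_j>0}w_jg_j(x_j).
\]
As $\mS$ is monotone, this proves the claim.

So the distance from $s^n(t)$ to the closed convex set $\Sigma(q(t))$ tends to zero. By Mazur's lemma, some convex combinations of the tails of $(s^n)$ converge to $s$ almost everywhere. Hence $s(t)\in\Sigma(q(t))$ for almost every $t$.
\end{proof}

\section{Other Lemmas}\label{AppLemmas}
\begin{proof}[Proof of Lemma \ref{LemForm}]
Put $\gamma=(\kappa+1)/(2\sqrt\kappa)$. Since $1-\gamma^{-2}=\big(\frac{\kappa-1}{\kappa+1}\big)^2$, the sign of $\beta$ is that of $\sin\frac\pi{2H}-\frac{\kappa-1}{\kappa+1}$. This is the sign of $\kappa^*(1,H)-\kappa$.

Let $v_j=\sqrt{c_j}\,u_j$ and $W=2\sum_{j<k}v_j^2+v_k^2$. Expanding the products,
\[
E_k(u)=W-\sum_{j<k}\frac{c_j+c_{j+1}}{\sqrt{c_jc_{j+1}}}\,v_jv_{j+1}\ \ge\ W-2\gamma\sum_{j<k}|v_jv_{j+1}| .
\]
Put $b_j=\sin(j\pi/2k)$. Then $b_{j-1}+b_{j+1}=2b_j\cos\frac\pi{2k}$, while $b_0=0$ and $b_{k-1}=b_k\cos\frac\pi{2k}$. Summing the inequalities
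\[
2|v_jv_{j+1}|\le\frac{b_{j+1}}{b_j}v_j^2+\frac{b_j}{b_{j+1}}v_{j+1}^2
\]
over $1\le j<k$ gives $2\sum_{j<k}|v_jv_{j+1}|\le W\cos\frac\pi{2k}$. Hence $E_k(u)\ge\beta W$ for $k\le H$, which proves (a). If $k=H$, the $c_j$ alternate and $v=b$, then equality holds throughout. This proves (b).
\end{proof}

\begin{proof}[Proof of Lemma \ref{LemOsc}]
Write $p=B\xi$. We first study exact solutions, for which $\dot\xi$ is a subgradient of $\Psi$ at $p$. For these,
\[
\dot p_1=\dot\xi_1-3\dot\xi_2,\qquad\dot p_2=3\dot\xi_1-\dot\xi_2,
\]
and \eqref{chain} gives
\[
\frac{d}{d\tau}\Psi(p)=\dot\xi\cdot B\dot\xi=\dot\xi_1^2-\dot\xi_2^2 .
\]
Put $N_1=2|p_1|+|p_2|$ and $N_2=3|p_1|+6|p_2|$, so that $\frac32N_1\le N_2\le6N_1$.

Suppose that $1<\Psi(p)\le4$. Then $N_1\le5$ and $N_2\le30$, so only modes $1$ to $4$ can attain the maximum, and $p\ne0$. If $p_1=0$, then $|\dot\xi_2|=1$ and $|\dot\xi_1|\le2$, so $\dot p_1\ne0$. If $p_2=0$, then $|\dot\xi_1|=2$ and $|\dot\xi_2|\le1$, so $\dot p_2\ne0$. A Lipschitz function has zero derivative almost everywhere on its zero set, so these cases occupy a null set of times. At almost all other times $\dot\xi=(\pm2,\pm1)$, and $\Psi(p)$ increases at rate $3$.

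Suppose that $\Psi(p)>57$. If $N_1-1=\Psi(p)$, then $N_1>58$ and $N_2-30\ge\frac32N_1-30>N_1-1$, a contradiction. So only modes $5$ to $8$ can attain the maximum. If $p_1=0$, then $|\dot\xi_2|=6$ and $|\dot\xi_1|\le3$. If $p_2=0$, then $|\dot\xi_1|=3$ and $|\dot\xi_2|\le6$. As before, these cases occupy a null set of times. Otherwise $\dot\xi=(\pm3,\pm6)$, and $\Psi(p)$ decreases at rate $27$.

Therefore an exact solution with $2\le\Psi(p(0))\le60$ has $\Psi(p)\ge2$ on $[0,1]$ and $4\le\Psi(p(1))\le57$.

An $\epsilon$-response satisfies, for every $p'\in\bR^2$,
\[
\Psi(p')\ge\dot\xi\cdot p'-\eta\ge\Psi(p)+\dot\xi\cdot(p'-p)-\epsilon .
\]
Take any sequence of $\epsilon$-responses with $\epsilon\to0$ and $2\le\Psi(p(0))\le60$. Their initial points and velocities are bounded. Along a subsequence the paths converge uniformly and their derivatives converge weakly. The last inequality passes to the limit for each rational $p'$, so the limit is an exact solution. It follows that, for some $\epsilon\in(0,1/8]$, every $\epsilon$-response with $2\le\Psi(p(0))\le60$ has $\Psi(p)\ge3/2$ on $[0,1]$ and $3<\Psi(p(1))<59$.

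Finally, write $(\dot\xi,\eta)=\sum_k\mu_k(v^k,\eta_k)$ as a convex combination. Mode $0$ falls short of the maximum by $\Psi(p)-1\ge1/2$, so $\mu_0\le2\epsilon\le1/4$. Hence $\eta\ge1-2\mu_0\ge1/2$.
\end{proof}

\end{document}
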